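# HEAVY TAILS OF WAVELET ESTIMATORS OF DENSITY DERIVATIVES FOR MIXING SEQUENCES WHEN THE SCALING FUNCTION IS ROUGH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear wavelet estimator of a partial derivative of a density is defined as soon as the required derivative of the scaling function is integrable, but its uniform theory assumes that this derivative is bounded. Let $\varphi$ be any real, compactly supported, orthonormal scaling function on the line whose derivative of order $m\ge1$ lies in $L^1$ but not in every $L^p$. We prove that the set $\{|\varphi^{(m)}|>t\}$ has measure asymptotic to a positive multiple of $t^{-\kappa}$, where $\kappa>1$ is the critical exponent of integrability. Every pair $(m,\kappa)$ occurs. We then study the tensor product estimator for a stationary sequence with $\sum\phi^{1/2}(t)<\infty$ and a bounded continuous density, when the number of cells is regularly varying in the sample size with index in $(0,1)$. An explicit series test is necessary and sufficient for the classical almost sure uniform rate on a cube. If the heavy tail dominates, as it always does for $\kappa\le2$, and pairs of observations have uniformly bounded densities, the uniform deviation has a Fréchet limit.

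**Keywords and phrases:** partial derivatives of a density, wavelet, mixing process, products of random matrices, Pareto tail, Fréchet law.

## 1. Introduction

Wavelet estimators of density derivatives were studied by Prakasa Rao (1996), and almost sure uniform rates for multivariate wavelet estimators by Masry (1997) and Prakasa Rao (2000). Hosseinioun, Doosti and Niroumand (2011) considered a partial derivative $D^\beta f$ of the density of a $\phi$-mixing sequence in $\mathbb R^d$. Their rate for the uniform deviation at resolution $l$ is
$$\big(2^{l(d+2|\beta|)}\log n/n\big)^{1/2}.\tag{1.1}$$
Allaoui, Bouzebda, Chesneau and Liu (2021) treated other forms of weak dependence. For the density itself, exact constants and Gumbel limits were found by Giné and Nickl (2009, 2010) and Bull (2013). The kernel is bounded in all these papers.

The estimator, however, is built by an integration by parts, which needs only an integrable derivative of the scaling function. Familiar wavelets fall between the two requirements. Examples are the four-tap Daubechies function for a gradient, and the ten-tap one for the second derivatives used to detect convexity. We ask what the estimator does in this range.

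The answer depends on the distribution of the values of $\varphi^{(m)}$. The matrix description of scaling functions by Daubechies and Lagarias (1992) led to criteria for $L^p$ smoothness; see Jia (1995), Lau and Ma (1997) and Han (2003). These locate the critical exponent $\kappa$, but they do not give the tail. We show that, whenever $\varphi^{(m)}\in L^1$ and $\kappa<\infty$, the tail is exactly of Pareto type, with no logarithmic or periodic factor. No genericity condition on the filter is needed. Under the conditions of Section 2, this decides precisely when (1.1) holds, and it gives a limit law when the tail dominates. We have not found these results in the literature.

The power law comes from the mechanism discovered by Kesten (1973). We use the renewal theorem of Guivarc'h and Le Page (2016) and the telescoping device of Goldie (1991). Their tail theorem for affine recursions does not apply directly, because our additive term depends on the variable being iterated. The main algebraic step is that the transition matrices of every orthonormal filter with at least two vanishing moments, apart from the scalar four-tap case, are strongly irreducible and proximal. Ordinary irreducibility of such matrices was characterized by Protasov (2007), and Nielsen (2026) used irreducibility in studying wavelet packets. Our use of two companion matrices that differ by a pseudo-reflection is borrowed from the theory of hypergeometric groups; see Beukers and Heckman (1989).

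For a strictly stationary sequence, let $N_a^b$ be generated by $X_a,\dots,X_b$. We use two mixing coefficients:

1. $\phi(t)=\sup|P(B\mid A)-P(B)|$, over $k\ge1$, $A\in N_1^k$ with $P(A)>0$, and $B\in N_{k+t}^\infty$;
2. $\rho(t)=\sup|\operatorname{corr}(X,Y)|$, over $k\ge1$, $X\in L^2(N_1^k)$ and $Y\in L^2(N_{k+t}^\infty)$.

The derivations are in Section 3, and the theorems are collected in Section 4.

## 2. Discussion of the Assumptions

We shall use four conditions.

**(C1)** $\varphi$ is a real, compactly supported, orthonormal scaling function on $\mathbb R$, with $\int\varphi=1$. For an integer $m\ge1$, $\varphi\in W^{m,1}(\mathbb R)$ and
$$\kappa=\sup\{p\ge1:\varphi^{(m)}\in L^p\}<\infty .$$
The multi-index $\beta$ satisfies $\max_i\beta_i=m$, and $\nu$ is the number of $i$ with $\beta_i=m$.

**(C2)** $\{X_i\}$ is strictly stationary in $\mathbb R^d$, and $\sum_t\phi^{1/2}(t)<\infty$.

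**(C3)** The density $f$ of $X_1$ is bounded and continuous, and $D$ is a closed cube with $P(X_1\in D)>0$. The integers $l=l_n$ are nondecreasing, and $2^{l_nd}$ lies within constant factors of a regularly varying sequence of index $\theta\in(0,1)$.

**(C4)** The pairs $(X_1,X_j)$, $j\ge2$, have densities bounded uniformly in $j$.

Condition (C1) takes the place of $r$-regularity. We shall see that the four-tap Daubechies function satisfies it with $m=1$ and $\kappa=2$. For the ten-tap function, the computed Sobolev exponent is about $2.097$ (Villemoes 1992) and the Hölder exponent about $1.969$ (Gripenberg 1996). These values give (C1) with $m=2$ and $2<\kappa<\infty$. Condition (C4) is needed only for the limit law.

Since $\rho\le2\phi^{1/2}$ (Doukhan 1994), (C2) gives $\sum\rho(t)<\infty$ and $\rho(t)=o(1/t)$. Two published inequalities are then available. Let $Eh(X_1)=0$ and $\sigma^2=Eh(X_1)^2$. By Samson (2000, Theorem 3),
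$$P\Big(\Big|\sum_{i\le n}h(X_i)\Big|>C\big(\sigma\sqrt{nx}+\|h\|_\infty x\big)\Big)\le e^{-x},\qquad x\ge1.\tag{2.1}$$
By Shao (1995, Theorem 1.1), for $r\ge2$,
$$E\Big|\sum_{i\le n}h(X_i)\Big|^r\le C_r\big\{(n\sigma^2)^{r/2}+nE|h(X_1)|^r\big\}.\tag{2.2}$$
The constants do not depend on $h$ or $n$. Below, $C$ denotes a constant that may change from line to line.

## 3. Preliminaries

We recall some facts on filters from Daubechies (1992, Chapters 5 and 6). After a translation, $\varphi$ is supported on $[0,L]$ with $L$ odd, and
$$\varphi(x)=\sum_{k=0}^Lc_k\varphi(2x-k),\qquad c_0c_L\ne0 .$$
The polynomial $c(z)=\sum c_kz^k$ satisfies
$$c(z)c(1/z)+c(-z)c(-1/z)=4.\tag{3.1}$$
It also satisfies Cohen's condition: there is no cycle $\{w,w^2,w^4,\dots\}\neq\{1\}$ on the unit circle along which $c(-w)$ vanishes identically. Write
$$c(z)=2^{1-N}(1+z)^Nq(z),\qquad q(1)=1,\quad q(-1)\ne0,\quad J=\deg q .$$
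Then $J\ge N-1$. For $j<N$, the sum $\sum_kk^j\varphi(x+k)$ is a polynomial in $x$ of degree at most $j$.

If $\varphi\in W^{m,1}$, then $N\ge m+1$. Indeed, choose an odd multiple $\xi_0$ of $\pi$ with $\hat\varphi(\xi_0)\ne0$, and a small $\xi_1\ne0$. Refinement gives $|\hat\varphi(2^j\xi_0+\xi_1)|\asymp2^{-jN}$, whereas $\hat\varphi(\xi)=o(|\xi|^{-m})$.

Split a polynomial as $p(z)=(S_0p)(z^2)+z(S_1p)(z^2)$. On the space $V$ of real polynomials of degree less than $J$, define
$$T_\varepsilon p=S_\varepsilon(qp),\qquad A_\varepsilon=2^{m+1-N}T_\varepsilon,\qquad\varepsilon=0,1 .$$
A family of matrices is *strongly irreducible* if it preserves no finite union of nonzero proper subspaces. A matrix is *proximal* if it has exactly one eigenvalue of maximal modulus and that eigenvalue is simple.

**Lemma 3.1.** *Let $\varphi$ be a real, compactly supported, orthonormal scaling function with $N\ge2$. Then $A_0$ and $A_1$ are invertible. If $J\ge2$, the semigroup they generate is strongly irreducible and contains a proximal element. If $J=1$, then $\log|A_0|/\log|A_1|$ is irrational.*

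*Proof.* By (3.1), $q(z)$ and $q(-z)$ are coprime. If $T_\varepsilon p=0$, then $qp$ is even or odd. So $q(-z)$ divides $p$, and $p=0$. This proves invertibility.

The coefficient of $z^{L-1}$ in (3.1) gives $c_1/c_0+c_{L-1}/c_L=0$, that is,
$$q_1/q_0+q_{J-1}/q_J=-2N.\tag{3.2}$$
If $J=1$, then $N=2$, $m=1$ and $\{A_0,A_1\}=\{q_0,q_1\}=\{(1\pm\sqrt3)/2\}$. Suppose that $|q_0|^a|q_1|^b=1$ with integers $a,b$. Taking norms in $\mathbb Q(\sqrt3)$ gives $a+b=0$, and then $a=b=0$.

Now let $J\ge2$. The two remaining properties hold for a semigroup if and only if they hold for its Zariski closure, which is a group; see Guivarc'h and Le Page (2016, Section 1). Scalar factors do not affect them. It therefore suffices to treat the group $\Gamma$ generated by $T_0$ and $T_1$.

*Step 1: two facts on roots.* Let $Q$ be the monic multiple of $q(-z)$.

(a) No nonempty set $\mathcal Z$ of roots of $Q$ is contained in $\{w^2:w\in\mathcal Z\}$. Otherwise squaring would permute $\mathcal Z$. Since $0,1\notin\mathcal Z$, this contradicts Cohen's condition.

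(b) The roots of $Q$ do not all have modulus one. Otherwise $z^Lc(1/z)=c(z)$, and (3.1) becomes $c(z)^2-c(-z)^2=4z^L$. The even and odd parts of $c$ would be monomials, which is incompatible with a double zero at $-1$.

*Step 2: a pseudo-reflection.* Let $\lambda(p)$ be the coefficient of $z^{J-1}$ in $p$. Let $Hp=zp-\lambda(p)Q$ be multiplication by $z$ modulo $Q$. We have
$$S_1(zp)=S_0p,\qquad S_0(zp)=zS_1p,\qquad S_1(qQ)=0 .$$
Hence $T_0=T_1H$, and $H\in\Gamma$. Since $\lambda(T_1p)=q_J\lambda(p)$, the map $T_1$ preserves $\ker\lambda$. On this hyperplane, $T_0Hp=zT_1p=HT_1p$. Consequently
$$T_1H^2T_1^{-1}=HR,\qquad Rp=p+\lambda(p)u,\tag{3.3}$$
for some $u\in V$. Here $R\in\Gamma$ and $\det R=\det H$. By (a), $H$ is not conjugate to $H^2$, so $u\ne0$. Moreover, (3.2) says that
$$\operatorname{tr}H+\operatorname{tr}H^{-1}=-2N\ne0.\tag{3.4}$$

*Step 3: $\Gamma$ is irreducible.* A nonzero proper invariant subspace is an ideal of $\mathbb R[z]/(Q)$. It therefore consists of the multiples in $V$ of a divisor $Q_1$ of $Q$, with $0<\deg Q_1<J$. Since $Q_1$ divides $T_0Q_1$ and $T_1Q_1$, the polynomial $Q_1(z^2)$ divides $q(z)Q_1(z)$. The two square roots of a root of $Q_1$ cannot both be roots of $q$, so one of them is a root of $Q_1$. This contradicts (a).

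*Step 4: $V$ is not a direct sum of two or more nonzero subspaces permuted by $\Gamma$.* Suppose that it is, and let $\pi$ be the permutation of the summands induced by $H$. By (3.4), $\pi$ has a fixed point, so it has at least two cycles. No nonzero $H$-invariant subspace lies in $\ker\lambda$. Every cycle therefore contains a summand on which $\lambda\ne0$.

If $R$ fixed every summand, all summands on which $\lambda\ne0$ would contain $u$, which is impossible. So $R$ maps some summand $V_1$ onto another one, $V_2$. Then $V_1\cap\ker\lambda=0$, so $V_1$ is a line. By Step 3, all summands are lines.

The vector $u$ has nonzero components in $V_1$ and $V_2$ and in no other summand. For $p$ in any other summand, $p+\lambda(p)u$ must lie in a single summand, so $\lambda(p)=0$. Thus $R$ induces the transposition of $V_1$ and $V_2$. Also $\pi$ has exactly two cycles, one through each of these lines. It follows that $HR$ induces a single cycle. By (3.3) this cycle is conjugate to $\pi^2$, which has at least two cycles, a contradiction.

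*Step 5: $\Gamma$ is strongly irreducible.* Otherwise choose a nonzero proper subspace with a finite orbit $\mathcal F$, of the least possible dimension. The members of $\mathcal F$ span $V$, and distinct members meet only in $0$.

Suppose that $R$ fixes each member. A member not contained in $\ker\lambda$ contains $u$, so there is exactly one such member, $E$. The sum $E'$ of the others lies in $\ker\lambda$. The subspace $E\cap E'$ has a finite orbit and is smaller than $E$, so it is $0$. By transitivity the sum of all members is direct, contrary to Step 4.

So $R$ moves some member. That member meets $\ker\lambda$ only in $0$, and hence $\mathcal F$ consists of lines. The subgroup fixing all these lines is normal, of finite index and simultaneously diagonalizable. Its weight spaces are permuted by $\Gamma$, so by Step 4 it consists of scalars.

Some power of $R$ is therefore scalar. As $R$ has the eigenvalue $1$, we get $|\det H|=|\det R|=1$. Some power of $H$ is also scalar, so all roots of $Q$ have modulus one. This contradicts (b).

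*Step 6: $\Gamma$ contains a proximal element.* If $|\det R|\ne1$, then $R$ or $R^{-1}$ is proximal. Otherwise $|\det H|=1$, and (b) gives $\|H^j\|\,\|H^{-j}\|\to\infty$. Along a subsequence, $H^{\pm j}/\|H^{\pm j}\|\to H_\pm\ne0$.

Let $\Gamma^\circ$ be the intersection of $\Gamma$ with the identity component of its Zariski closure. It has finite index, so it acts irreducibly by Step 5. Hence neither of the functions
$$\lambda(\gamma_1H_+\gamma_2u),\qquad\lambda(\gamma_2^{-1}H_-\gamma_1^{-1}u)$$
vanishes identically on $\Gamma^\circ\times\Gamma^\circ$. This set is irreducible in the Zariski topology, so we can fix $(\gamma_1,\gamma_2)$ at which both are nonzero.

With $\gamma=\gamma_1H^j\gamma_2$, we get $|\lambda(\gamma u)\lambda(\gamma^{-1}u)|\to\infty$ along the subsequence. The matrix $R\gamma R\gamma^{-1}$ differs from the identity by a matrix of rank at most two. Its determinant is $1$ and its trace is
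$$J+2\lambda(u)+\lambda(\gamma u)\lambda(\gamma^{-1}u).$$
So $J-2$ of its eigenvalues equal $1$, while the other two have product $1$ and a sum of arbitrarily large modulus. It is proximal for large $j$. $\square$

Assume (C1), and put $g=\varphi^{(m)}$. For $0<x<1$, write
$$G_x(z)=\sum_{k=0}^{L-1}g(x+k)z^k=G^0_x(z)+(1-z)^NW_x(z),\qquad\deg G_x^0<N,\quad W_x\in V .$$
The remainder $G_x^0$ is a linear function of the moments $\sum_kk^jg(x+k)$, $j<N$. It is therefore a polynomial in $x$ of degree less than $N$.

The refinement equation gives $G_{(y+\varepsilon)/2}=2^mS_\varepsilon(cG_y)$. Also
$$2^mS_\varepsilon\big(c(1-z)^Np\big)=(1-z)^NA_\varepsilon p .$$
Hence, for almost every $y\in(0,1)$,
$$W_{(y+\varepsilon)/2}=A_\varepsilon W_y+B_\varepsilon(y),\tag{3.5}$$
where $B_\varepsilon$ is a $V$-valued polynomial of degree less than $N$.

Let $U$ be uniform on $(0,1)$, with binary digits $\varepsilon_1,\varepsilon_2,\dots$. Put
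$$W=W_U,\qquad W'=W_{2U-\varepsilon_1},\qquad A=A_{\varepsilon_1}.$$
Then $W'$ is independent of $A$ and has the law of $W$, and $W-AW'$ is bounded. Define
$$\Pi_j=A_{\varepsilon_1}\cdots A_{\varepsilon_j},\qquad\Pi_0=I,\qquad\chi(p)=\lim_j\big(E\|\Pi_j\|^p\big)^{1/j}.$$

Differences of order $N$ remove the additive term in (3.5). Independently of $U$, let $(y,h)$ be uniform on $\Omega=\{y>0,\ h>0,\ y+Nh<1\}$. Put
$$\zeta=\Delta_h^NW_y=\sum_{i=0}^N(-1)^{N-i}\binom NiW_{y+ih},\qquad x_j(y)=\sum_{i\le j}\varepsilon_i2^{-i}+2^{-j}y .$$
Then, almost surely,
$$\Delta^N_{2^{-j}h}W_{x_j(y)}=\Pi_j\zeta.\tag{3.6}$$

**Lemma 3.2.** *Under (C1), there is $\delta>0$ such that*
$$P(|M\zeta|>\delta\|M\|)\ge\delta\quad\text{for every matrix }M\ne0.\tag{3.7}$$
*Moreover $\chi(1)<1$, $\kappa>1$ and $\chi(\kappa)=1$.*

*Proof.* By (3.6) with $j=1$, the smallest subspace containing $\zeta$ almost surely is invariant under $A_0$ and $A_1$. If it were $0$, then $W_x$ would be a polynomial in $x$ and $g$ would be bounded, contrary to (C1). By Lemma 3.1 it is $V$. So $E\min(1,|M\zeta|)$ is positive and continuous on $\{\|M\|=1\}$, and (3.7) follows by compactness.

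Let $p\ge1$ and $g\in L^p$. Extend $W_x$ by zero outside $(0,1)$. By (3.6) and (3.7),
$$E\|\Pi_j\|^p\le CE|\Pi_j\zeta|^p\le C\sup_{0<h\le2^{-j}}\int|\Delta_h^NW_x|^p\,dx\longrightarrow0 .$$
Submultiplicativity gives $\chi(p)<1$.

Conversely, if $\chi(p)<1$, iterating (3.5) gives $|W|\le C\sum_j\|\Pi_j\|\in L^p$, so $g\in L^p$. Finally, $\chi$ is log-convex and hence continuous on $(0,\infty)$. The assertions follow. $\square$

The top Lyapunov exponent of $\Pi_j$ is at most $\log\chi(1)<0$. Together with Lemmas 3.1 and 3.2, this verifies the hypotheses of Theorem $B^\alpha$ of Guivarc'h and Le Page (2016), whose moment conditions are trivial here.

That theorem provides a $\kappa$-homogeneous function $e$, positive off the origin, and a nonzero Radon measure $\Lambda$ on $V\setminus\{0\}$, homogeneous of degree $-\kappa$, with the following property. For every $v\in V$ and every even continuous $F$ with compact support in $V\setminus\{0\}$,
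$$\lim_{t\to\infty}t^\kappa\sum_{j\ge0}EF(\Pi_jv/t)=e(v)\Lambda(F).\tag{3.8}$$

**Lemma 3.3.** *Under (C1), for every seminorm $\|\cdot\|_*$ on the polynomials of degree less than $L$, the quantity $t^\kappa P(\|G_U\|_*>t)$ has a finite limit as $t\to\infty$. The limit is positive if $\|\cdot\|_*$ is a norm.*

*Proof.* We first note that
$$\sum_jP(\|\Pi_j\|>s)\le Cs^{-\kappa}\quad(s>0),\qquad\sum_jP(\|\Pi_j\|>s)\ge C^{-1}s^{-\kappa}\quad(s\text{ large}).\tag{3.9}$$
For large $s$, the upper bound follows by applying (3.8) to basis vectors and summing over dyadic shells. For bounded $s$, it follows from $\sum_jE\|\Pi_j\|<\infty$ and $\kappa>1$. The lower bound is immediate from (3.8).

*Existence of the limit.* Let $F$ be as in (3.8) and Lipschitz. Let $M_j$ be copies of $\Pi_j$ independent of $U$. Then $M_jAW'$ has the law of $M_{j+1}W$, and $M_jW\to0$ in probability. Therefore
$$EF(W/t)=\sum_{j\ge0}E\big[F(M_jW/t)-F(M_jAW'/t)\big].\tag{3.10}$$

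Suppose that $|v-v'|$ is at most the bound on $|W-AW'|$, and put $a=C(1+|v|)$ with $C$ large. Since $F$ is Lipschitz and vanishes near $0$,
$$|F(Mv/t)-F(Mv'/t)|\le C\min(1,\|M\|/t)\,\mathbf 1\{\|M\|>t/a\}.$$
By (3.9),
$$t^\kappa\sum_jE|F(M_jv/t)-F(M_jv'/t)|\le C\Big(a^{\kappa-1}+\int_{1/a}^1s^{-\kappa}ds\Big)\le C(1+|v|)^{\kappa-1}.$$
We have $E|W|^{\kappa-1}<\infty$, so dominated convergence applies in (3.10). With (3.8) it gives
$$t^\kappa EF(W/t)\to c_*\Lambda(F),\qquad c_*=E\big[e(W)-e(AW')\big].\tag{3.11}$$

Summing over dyadic shells yields $P(|W|>t)\le Ct^{-\kappa}$. By homogeneity, $\Lambda$ gives no mass to the unit level set of a seminorm. Thus (3.11) extends to the indicator of the set where a seminorm exceeds $1$. Since $G^0$ is bounded, the required limit exists.

*Positivity.* It remains to show that $c_*>0$. For large $s$, let $j^*=\min\{j:\|\Pi_j\|>s\}$, and put $a_*=\max\|A_\varepsilon\|$. When $j^*$ is finite, $\|\Pi_{j^*}\|\le a_*s$. Hence
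$$\sum_jP(\|\Pi_j\|>s)\le P(j^*<\infty)\sum_jP(\|\Pi_j\|>1/a_*),$$
and (3.9) gives $P(j^*<\infty)\ge C^{-1}s^{-\kappa}$.

By (3.7), the event $\{j^*<\infty,\ |\Pi_{j^*}\zeta|>\delta s\}$ has probability at least $\delta P(j^*<\infty)$. On this event, (3.6) shows that $|W_x|>2^{-N}\delta s$ at one of the $N+1$ points $x=x_{j^*}(y+ih)$.

The dyadic intervals at which the digits stop are disjoint, and each is selected with probability equal to its length. Also $y+ih$ has density at most $2$. So each of these points, restricted to $\{j^*<\infty\}$, has density at most $2$. We obtain
$$2(N+1)P(|W|>2^{-N}\delta s)\ge\delta P(j^*<\infty)\ge C^{-1}s^{-\kappa}.$$
Hence $c_*>0$. $\square$

To construct examples we use the known smoothness criterion (Jia 1995; Han 2003). Let $\varphi$ be orthonormal and compactly supported, and form $A_0,A_1$ from any factor $(1+z)^N$ of $c$ with $N\ge m+1$. Then, for $1\le p<\infty$, we have $\varphi\in W^{m,p}$ if and only if $\chi(p)<1$.

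**Lemma 3.4.** *Condition (C1) can be satisfied with any prescribed $m\ge1$ and $\kappa\in(1,\infty)$. The four-tap Daubechies function satisfies it with $m=1$ and $\kappa=2$. For that function, with $q_0=(1+\sqrt3)/2$ and $q_1=(1-\sqrt3)/2$,*
$$\lim_{t\to\infty}t^2\operatorname{Leb}\{|\varphi'|>t\}=\frac{3}{2\big(q_0^2\log q_0+q_1^2\log|q_1|\big)}=3.35\ldots\tag{3.12}$$

*Proof.* Let $M_0(\xi)=\cos^{2m+2}(\xi/2)\,P_m(\sin^2(\xi/2))$, where
$$P_1(y)=1+2y-6y^2(1-2y),\qquad P_m(y)=\sum_{j\le m}\binom{m+j}jy^j\quad(m\ge2).$$
Then $M_0(\xi)+M_0(\xi+\pi)=1$, and $P_m>0$ on $[0,1]$. Since $P_m(3/4)>4$, we have $M_0(2\pi/3)>4^{-m}$. Let $M_1(\xi)=|c(e^{i\xi})|^2/4$ for a Daubechies function of class $C^m$ and of sufficiently high order.

For $0<t\le1$, factor $M_t=(1-t)M_0+tM_1$ as $|c_t(e^{i\xi})|^2/4$, with $c_t(1)=2$ and no zeros of $c_t$ in the open unit disc. The filter $c_t$ has fixed degree and is continuous in $t$. Its only zero on the circle is $-1$, so it defines an orthonormal scaling function $\varphi_t$. Form $\chi_t$ with $N=m+1$, which is the exact order of that zero for $t<1$. By Morris (2016, Theorem 2.1), $\chi_t(\kappa)$ is continuous in $t$.

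The criterion gives $\chi_1(\kappa)<1$. For small $t$,
$$|\hat\varphi_t(2^{j}\cdot2\pi/3)|=M_t(2\pi/3)^{j/2}\,|\hat\varphi_t(2\pi/3)|$$
is not $o(2^{-jm})$. So $\varphi_t\notin W^{m,1}$, and $\chi_t(\kappa)\ge\chi_t(1)^\kappa\ge1$. Hence $\chi_t(\kappa)=1$ for some $t\in(0,1)$.

By Lemma 3.1 and Theorem A of Guivarc'h and Le Page (2016), this $\chi_t$ is strictly convex. As $\chi_t(0)=1$, it is less than $1$ on $[1,\kappa)$ and at least $1$ beyond. The criterion now gives (C1).

For the four-tap function, $\chi(p)=(q_0^p+|q_1|^p)/2$. Thus $\chi(1)=\sqrt3/2$ and $\chi(2)=1$. Here $G^0_x=1-z$, so
$$\big(\varphi'(U),\varphi'(U+1),\varphi'(U+2)\big)=(1+W,\,-1-2W,\,W).$$
Recursion (3.5) reads $W=q_0W'-q_1$ or $W=q_1W'$, each with probability $1/2$. In particular $EW=-q_1$.

Put $\mu=E(A^2\log|A|)$. By the classical renewal theorem, (3.8) holds with $e(v)=v^2$ and $\Lambda(F)=\mu^{-1}\int_0^\infty F(r)r^{-3}dr$. Then
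$$c_*=\tfrac12q_1^2(2q_0+1)=\tfrac14,\qquad t^2P(|W|>t)\to\frac1{8\mu}.$$
The three coordinates contribute $1+4+1$ times this limit, which is (3.12). $\square$

We turn to the estimator, and assume (C1)–(C3) for the rest of this section. Let $\Phi(x)=\prod_{i\le d}\varphi(x_i)$, and define
$$K(u,v)=\sum_{k\in\mathbb Z^d}\Phi(u-k)(D^\beta\Phi)(v-k),$$
$$(D^\beta f)_n(x)=\frac{(-1)^{|\beta|}2^{l(d+|\beta|)}}n\sum_{i=1}^nK(2^lx,2^lX_i).$$
This is the estimator of Prakasa Rao (2000) and Hosseinioun et al. (2011). It is defined almost surely and has a finite mean. Put
$$Z_n=\sup_{x\in D}|(D^\beta f)_n(x)-E(D^\beta f)_n(x)|,\qquad Y_n=n2^{-l(d+|\beta|)}Z_n .$$

The envelope $\Psi(v)=\sup_u|K(u,v)|$ is $\mathbb Z^d$-periodic and is a product of $d$ functions of one coordinate. A factor with $\beta_i<m$ is bounded and not almost everywhere zero. A factor with $\beta_i=m$ equals $\|G_{v_i}\|_*$ for $0<v_i<1$, where
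$$\|p\|_*=\sup_u\Big|\sum_kp_k\varphi(u+k)\Big|$$
is a norm by orthonormality.

Multiplying $\nu$ independent copies of a variable with tail asymptotic to a multiple of $t^{-\kappa}$ adds a factor $(\log t)^{\nu-1}$. A further independent, bounded, nonzero factor changes only the constant; see Jessen and Mikosch (2006, Section 4). Lemma 3.3 therefore gives, for some $C_*=C_*(\varphi,\beta)>0$,
$$\Theta(t):=\operatorname{Leb}\{v\in[0,1]^d:\Psi(v)>t\}\sim C_*t^{-\kappa}(\log t)^{\nu-1}.\tag{3.13}$$

Set $\omega=2^{-ld}$ and $\eta=\theta/(4\kappa)$, and define
$$t_n=(n\omega\log n)^{1/2},\qquad b_n=\big(n(\log n)^{\nu-1}\big)^{1/\kappa},\qquad s_n=\max(t_n,b_n),\qquad\tau=s_nn^{-\eta}.$$
Since $n\Theta(\tau)\le n^{\theta/4+o(1)}$, we have
$$n\omega\Theta(\tau)=O(n^{-\theta/2}),\qquad n^2\omega\Theta(\tau)^2\to0.\tag{3.14}$$

Let $\mathcal K_l$ be the set of $k\in\mathbb Z^d$ for which $I_k=k+[0,L]^d$ meets $2^lD$. It has $O(1/\omega)$ elements. Write $\Psi_i=\Psi(2^lX_i)$ and $\Psi_{ik}=\Psi_i\mathbf 1\{2^lX_i\in I_k\}$. The identity $D^\beta\Phi(v-k)=\int K(u,v)\Phi(u-k)\,du$ and the boundedness of $f$ give
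$$|D^\beta\Phi(2^lX_i-k)|\le C\Psi_{ik},\qquad P(\Psi_{ik}>t)\le C\omega\Theta(t).\tag{3.15}$$
The contribution of the large values is
$$Y_n^+=\sup_{u\in2^lD}\Big|\sum_{i\le n}K(u,2^lX_i)\mathbf 1\{\Psi_i>\tau\}\Big| .$$

**Lemma 3.5.** *With probability $1-O(n^{-2})$, we have $|Y_n-Y_n^+|\le Ct_n+o(s_n)$, where the last term is deterministic.*

*Proof.* Since $\kappa>1$, (3.13)–(3.15) show that the mean of the large values is bounded, uniformly in $u$, by
$$Cn\max_kE\Psi_{1k}\mathbf 1\{\Psi_1>\tau\}\le Cn\omega\tau\Theta(\tau)=o(s_n).\tag{3.16}$$
The centred contribution of the other values is at most a constant times
$$\max_{k\in\mathcal K_l}\Big|\sum_{i\le n}(\xi_{ik}-E\xi_{ik})\Big|,\qquad\xi_{ik}=D^\beta\Phi(2^lX_i-k)\mathbf 1\{\Psi_i\le\tau\}.$$
Here $|\xi_{ik}|\le C\tau$. If $\kappa>2$, then $E\xi_{ik}^2\le C\omega$. If $\kappa\le2$, then $nE\xi_{ik}^2\le Cn\omega\tau^2\Theta(\tau)\log n=o(\tau^2)$. Apply (2.1) with $x=3\log n$ and sum over $k$. The result follows because $\tau\log n=o(s_n)$. $\square$

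**Lemma 3.6.** *If $\sum_n\Theta(t_n)<\infty$, then $Y_n=O(t_n)$ almost surely. Otherwise $\limsup Y_n/t_n=\infty$ almost surely.*

*Proof.* On a dyadic block $n_0/2<n\le n_0$, the level $l_n$ takes a bounded number of values. Each of $\omega$, $t_n$, $\tau$ and $\Theta(t_n)$ varies there by a bounded factor.

Suppose that the series converges. Then $\kappa>2$ and $n\Theta(t_n)\to0$, so $s_n=t_n$ eventually. By Lemma 3.5 it suffices to bound $Y_n^+$. Fix a block and one of its levels $l$. Let $t=t_{n_0}$, and let $\tau_0$ be the least value of $\tau$ on the block. For the corresponding $n$,
$$Y_n^+\le C\max_{k\in\mathcal K_l}\sum_{i\le n_0}\Psi_{ik}\mathbf 1\{\Psi_i>\tau_0\}.$$

The probability that one of these $\Psi_{ik}$ exceeds $t$ is at most $Cn_0\Theta(t)$. Now consider $\xi'_{ik}=\Psi_{ik}\mathbf 1\{\tau_0<\Psi_i\le t\}$. For each $k$, the sum of their means is $o(t)$, as in (3.16). For $r>\kappa$,
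$$E(\xi'_{ik})^2\le C\omega\tau_0^2\Theta(\tau_0),\qquad E(\xi'_{ik})^r\le C\omega t^r\Theta(t).$$
Take $r>\max(\kappa,8/\theta)$. By (2.2) and (3.14),
$$P\Big(\max_{k\in\mathcal K_l}\sum_{i\le n_0}\xi'_{ik}>t\Big)\le\frac C\omega\big\{n_0^{-\theta r/4}+n_0\omega\Theta(t)\big\}\le\frac C{n_0}+Cn_0\Theta(t).$$
These bounds are summable over dyadic $n_0$. The Borel–Cantelli lemma gives the first assertion.

Suppose that the series diverges. Choose a cube $D'$ in the interior of $D$ on which $f$ is bounded away from zero. For fixed $M>0$, let
$$E_n=\{X_n\in D',\ \Psi(2^{l_n}X_n)>Mt_n\}.$$
Then $P(E_n)\ge\delta_M\Theta(t_n)$ for large $n$, with $\delta_M>0$. The sum of these probabilities still diverges when restricted to indices with $l_n=l_{n-1}$, since each dyadic block loses only boundedly many terms.

Because $\sum\rho(t)<\infty$, any finite sum of the indicators of these events has variance at most $C$ times its mean. By Chebyshev's inequality, infinitely many of them occur almost surely.

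For large $n$ with $l_n=l_{n-1}$, the function $K(\cdot,2^lX_n)$ is supported in $2^lD$ on $E_n$. Subtracting the two consecutive centred sums gives
$$Y_n+Y_{n-1}\ge Mt_n-C\omega .$$
Since $M$ is arbitrary, the second assertion follows. $\square$

**Lemma 3.7.** *If also (C4) holds and $t_n=o(b_n)$, then for $y>0$,*
$$P(Y_n\le yb_n)\to e^{-\lambda_y},\qquad\lambda_y=C_*\kappa^{1-\nu}P(X_1\in D)\,y^{-\kappa}.$$

*Proof.* By Lemma 3.5 we may replace $Y_n$ by $Y_n^+$. Two observations can contribute to $Y_n^+$ at the same $u$ only if their rescaled positions lie together in one of $O(1/\omega)$ cubes of side $2L+1$, and both envelope values exceed $\tau$. By (C4) and (3.14), this has probability at most
$$Cn^2\omega^{-1}\big(\omega\Theta(\tau)\big)^2\to0 .$$
The probability that an observation within $L2^{-l}$ of the boundary of $D$ has $\Psi_i>yb_n$ is $O(n2^{-l}\Theta(yb_n))\to0$.

Outside these two events, and for large $n$, we have $Y_n^+\le yb_n$ exactly when none of the events
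$$E_i'=\{X_i\in D,\ \Psi_i>yb_n\},\qquad i\le n,$$
occurs. Periodicity of $\Psi$, uniform continuity of $f$ on $D$ and (3.13) give $nP(E_1')\to\lambda_y$. By (C4), $P(E_i'\cap E_j')\le C/n^2$ for $i\ne j$.

Divide $\{1,\dots,n\}$ into $k$ consecutive blocks of nearly equal length, and delete the last $\lfloor\sqrt n\rfloor$ indices of each. This changes the probability by $o(1)$. Mixing and the Bonferroni inequalities give
$$P(\text{no }E_i'\text{ occurs})=\big(1-\lambda_y/k+O(k^{-2})\big)^k+o(1).$$
Let $n\to\infty$ and then $k\to\infty$. $\square$

## 4. Main Results

The measure of $\{|\varphi^{(m)}|>t\}$ is $\sum_{k<L}P(|g(U+k)|>t)$, which is at least $P(\max_k|g(U+k)|>t)$. Lemmas 3.3 and 3.4 therefore give the first theorem.

**Theorem 4.1.** *Under (C1), $\kappa>1$ and there is $C_\varphi\in(0,\infty)$ such that*
$$\operatorname{Leb}\{x:|\varphi^{(m)}(x)|>t\}\sim C_\varphi\,t^{-\kappa}\qquad(t\to\infty).$$
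*In particular, $\varphi^{(m)}$ belongs to weak $L^\kappa$ but not to $L^\kappa$. Every $m\ge1$ and $\kappa\in(1,\infty)$ occur. For the four-tap Daubechies function with $m=1$, we have $\kappa=2$, and $C_\varphi$ is given by (3.12).*

The next theorem follows from Lemmas 3.6 and 3.7 together with (3.13).

**Theorem 4.2.** *Assume (C1)–(C3), and let $(D^\beta f)_n$ be the tensor product estimator of Section 3.*

(i) *The classical rate*
$$\sup_{x\in D}|(D^\beta f)_n(x)-E(D^\beta f)_n(x)|=O\bigg(\Big(\frac{2^{l(d+2|\beta|)}\log n}n\Big)^{1/2}\bigg)\quad a.s.$$
*holds if and only if*
$$\sum_{n\ge2}\frac{(\log n)^{\nu-1}}{\big(n2^{-l_nd}\log n\big)^{\kappa/2}}<\infty.\tag{4.1}$$
*If the series diverges, the ratio of the deviation to this rate is almost surely unbounded. The series converges when $\kappa(1-\theta)>2$ and diverges when $\kappa(1-\theta)<2$.*

(ii) *Assume in addition (C4) and*
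$$n2^{-ld}\log n=o\big((n(\log n)^{\nu-1})^{2/\kappa}\big).$$
*The latter condition holds whenever $\kappa(1-\theta)<2$, and in particular whenever $\kappa\le2$. Then, for every $y>0$, with $C_*$ as in (3.13),*
$$P\bigg(\frac{n^{1-1/\kappa}\,Z_n}{2^{l(d+|\beta|)}(\log n)^{(\nu-1)/\kappa}}\le y\bigg)\longrightarrow\exp\big\{-C_*\kappa^{1-\nu}P(X_1\in D)\,y^{-\kappa}\big\}.$$

For example, estimate a first partial derivative with the four-tap Daubechies function, under (C2)–(C4). Then $n^{1/2}2^{-l(d+1)}Z_n$ has a Fréchet limit of index $2$. The deviation exceeds (1.1) by a factor of order $2^{ld/2}/\sqrt{\log n}$.

Finally, suppose that $f$ has bounded continuous derivatives up to order $|\beta|$, and that $D^\beta f\in B^s_{\infty\infty}(\mathbb R^d)$ with $0<s<N$. Integration by parts identifies $E(D^\beta f)_n$ with the wavelet projection of $D^\beta f$. The projection kernel is bounded and local, and it reproduces polynomials of degree less than $N$. The bias is therefore $O(2^{-ls})$.

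Choose nondecreasing levels with $2^{l}\asymp(n/\log n)^{1/(2s+2|\beta|+d)}$, so that (1.1) is of order $2^{-ls}$. Then $\kappa(1-\theta)>2$ is equivalent to $(\kappa-2)(s+|\beta|)>d$. In the case of equality, the terms of (4.1) are of order $n^{-1}(\log n)^{\nu-\kappa}$. This proves the last result.

**Corollary 4.3.** *Under (C1)–(C3), with the smoothness and the resolution just described,*
$$\sup_{x\in D}|(D^\beta f)_n(x)-D^\beta f(x)|=O\Big((\log n/n)^{s/(2s+2|\beta|+d)}\Big)\quad a.s.$$
*if and only if either $(\kappa-2)(s+|\beta|)>d$, or $(\kappa-2)(s+|\beta|)=d$ and $\kappa>\nu+1$.*

## References

[1] Allaoui, S., Bouzebda, S., Chesneau, C. and Liu, J., *Uniform almost sure convergence and asymptotic distribution of the wavelet-based estimators of partial derivatives of multivariate density function under weak dependence*, J. Nonparametr. Stat., 33 (2021), 170-196.

[2] Beukers, F. and Heckman, G., *Monodromy for the hypergeometric function ${}_nF_{n-1}$*, Invent. Math., 95 (1989), 325-354.

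[3] Bull, A.D., *A Smirnov-Bickel-Rosenblatt theorem for compactly-supported wavelets*, Constr. Approx., 37 (2013), 295-309.

[4] Daubechies, I., *Ten Lectures on Wavelets*, SIAM, Philadelphia, 1992.

[5] Daubechies, I. and Lagarias, J.C., *Two-scale difference equations II. Local regularity, infinite products of matrices and fractals*, SIAM J. Math. Anal., 23 (1992), 1031-1079.

[6] Doukhan, P., *Mixing: Properties and Examples*, Springer, New York, 1994.

[7] Giné, E. and Nickl, R., *Uniform limit theorems for wavelet density estimators*, Ann. Probab., 37 (2009), 1605-1646.

[8] Giné, E. and Nickl, R., *Confidence bands in density estimation*, Ann. Statist., 38 (2010), 1122-1170.

[9] Goldie, C.M., *Implicit renewal theory and tails of solutions of random equations*, Ann. Appl. Probab., 1 (1991), 126-166.

[10] Gripenberg, G., *Computing the joint spectral radius*, Linear Algebra Appl., 234 (1996), 43-60.

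[11] Guivarc'h, Y. and Le Page, É., *Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions*, Ann. Inst. H. Poincaré Probab. Statist., 52 (2016), 503-574; arXiv:1204.6004.

[12] Han, B., *Vector cascade algorithms and refinable function vectors in Sobolev spaces*, J. Approx. Theory, 124 (2003), 44-88.

[13] Hosseinioun, N., Doosti, H. and Niroumand, H.A., *Nonparametric estimation of a multivariate probability density for mixing sequences by the method of wavelets*, Ital. J. Pure Appl. Math., 2011.

[14] Jessen, A.H. and Mikosch, T., *Regularly varying functions*, Publ. Inst. Math. (Beograd), 80 (2006), 171-192.

[15] Jia, R.-Q., *Subdivision schemes in $L_p$ spaces*, Adv. Comput. Math., 3 (1995), 309-341.

[16] Kesten, H., *Random difference equations and renewal theory for products of random matrices*, Acta Math., 131 (1973), 207-248.

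[17] Lau, K.-S. and Ma, M.-F., *The regularity of $L^p$-scaling functions*, Asian J. Math., 1 (1997), 272-292.

[18] Masry, E., *Multivariate probability density estimation by wavelet methods: strong consistency and rates for stationary time series*, Stochastic Process. Appl., 67 (1997), 177-193.

[19] Morris, I.D., *An inequality for the matrix pressure function and applications*, Adv. Math., 302 (2016), 280-308; arXiv:1507.00642.

[20] Nielsen, M., *Mean size and Schauder-basis properties of Daubechies wavelet packets*, arXiv:2609.32904, 2026.

[21] Prakasa Rao, B.L.S., *Nonparametric estimation of the derivatives of a density by the method of wavelets*, Bull. Inform. Cybernet., 28 (1996), 91-100.

[22] Prakasa Rao, B.L.S., *Nonparametric estimation of partial derivatives of a multivariate probability density by the method of wavelets*, in Asymptotics in Statistics and Probability (M.L. Puri, ed.), VSP, 2000, 321-330.

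[23] Protasov, V.Yu., *Spectral factorization of 2-block Toeplitz matrices and refinement equations*, St. Petersburg Math. J., 18 (2007), 607-646.

[24] Samson, P.-M., *Concentration of measure inequalities for Markov chains and Φ-mixing processes*, Ann. Probab., 28 (2000), 416-461.

[25] Shao, Q.-M., *Maximal inequalities for partial sums of ρ-mixing sequences*, Ann. Probab., 23 (1995), 948-965.

[26] Villemoes, L.F., *Energy moments in time and frequency for two-scale difference equation solutions and wavelets*, SIAM J. Math. Anal., 23 (1992), 1519-1543.
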